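# Optimal rate of convergence for parallel constraint decomposition methods with one-dimensional subspaces

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how fast a parallel constraint decomposition method for the obstacle problem can converge when its subspaces are one-dimensional and are chosen without knowledge of the load. Their number, shapes and weights are arbitrary. For linear finite elements on quasi-uniform meshes in any dimension $d\ge2$, the best worst-case energy reduction factor is $1-\Theta(1/|\log h|)$. Hence no method of this kind converges uniformly, in contrast with the BPX method for unconstrained problems. The optimal order is attained by replacing the coarse nodal functions with randomly paired aggregates of nodes. A sampled version has the same rate in expectation. With $N$ unknowns, it costs $O(N\log^2N)$ operations per step for $d\ge3$ and $O(N\log^3N)$ for $d=2$.

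*Mathematics Subject Classification:* 65N55, 65K15, 65Y05

## 1 Introduction

Tai [21] solves the obstacle problem by writing the constraint set as a sum $K=\sum K_i$ and correcting each component of the iterate within its own set $K_i$. In his multigrid method the $K_i$ are half-lines along the nodal basis functions of all levels. The iterate is divided among them by an operator $I_H^\ominus$, which takes minima over the supports of these functions. His bound for the reduction factor is $1-c\alpha/C_1^2$, where $\alpha\le 1$ is a relaxation parameter and
$$C_1^2\simeq|\log h|^2\quad(d=2),\qquad C_1^2\simeq h^{-1}|\log h|\quad(d=3).$$
His conclusion suggests that other interpolation operators could reduce $C_1$. We ask what can be gained if the half-lines themselves may be chosen freely. How much of the dependence on $h$ comes from the multigrid basis, and how much is forced by the constraint?

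Earlier analyses treat a given decomposition. Asymptotic rates for monotone multigrid are due to Kornhuber [11], global rates for Schwarz and multigrid methods are found in [1,2,10,17], and Bueler and Farrell [6] extend constraint decomposition beyond minimization problems. The closest work is that of Park [18], who finds the sharp dependence on $h$ of several successive multigrid methods, including constraint decomposition, for the nodal subspaces. We know of no result that optimizes over the subspaces. Outside this framework, Chen, Peng and Wang [7] solve obstacle problems on graphs of bounded degree in $O(N\log^8N\log(1/\varepsilon))$ operations by recursive elimination.

The contributions of this work are the following. They hold on quasi-uniform meshes for every $d\ge2$.

- Every parallel method with fixed one-dimensional subspaces, in the sense of Sect. 2.2, has a worst-case reduction factor of at least $1-C/|\log h|$. For every decomposition into one-dimensional subspaces, the constants of [21] satisfy $C_1^2C_2\ge c|\log h|$. Without the obstacle, the BPX method on nested meshes has a uniform rate [3,16].
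- One method in this class has the factor $1-c/|\log h|$ for all obstacles, loads and starting points. In three dimensions this replaces the power of $h$ in the bound of [21] by a single logarithm. The result extends to strongly convex energies with Lipschitz derivative, and it needs no hierarchy of meshes.
- A randomized version has the same rate in expectation, at nearly linear cost per step.

The idea of the construction is simple. One contact point blocks a whole coarse nodal function, although a point has very little capacity. We therefore split each cube of side $rh$ into random pieces containing about $r^2$ nodes. The exponent 2 is suggested by results of Lyons [13] and Peres [19], according to which suitable random sets of dimension two hit a set with probability comparable to its capacity. We do not use those results in the proofs. Pairwise aggregation [15] and multiple coarse grids [9] are familiar devices for linear problems.

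The algorithms are defined in Sect. 2, and the lower bound is proved in Sect. 3. In Sect. 4 the rate is derived from two estimates, which are proved in Sects. 5 and 6. The operations are counted in Sect. 7.

## 2 The obstacle problem and the algorithms

### 2.1 The discrete problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron with a shape regular, quasi-uniform simplicial mesh of sufficiently small size $h$. Let $\mathcal N$ be the set of all nodes, $N=\#\mathcal N$, and let $S_h\subset H_0^1(\Omega)$ be the linear finite element space. Functions in $S_h$ are extended by zero. Given $\psi\in S_h$, we seek the minimizer $u^*$ of $F$ over
$$K=\{v\in S_h:\ v\ge\psi\}.$$
We assume that $F$ is differentiable and that, for some $\kappa,\Lambda>0$,
$$\frac\kappa2|w-v|_1^2\le F(w)-F(v)-\langle F'(v),w-v\rangle\le\frac\Lambda2|w-v|_1^2,\qquad\forall v,w\in S_h.\tag{1}$$
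The model problem, with $\kappa=\Lambda=1$, is
$$F(v)=\tfrac12a(v,v)-f(v),\qquad a(v,w)=\int_\Omega\nabla v\cdot\nabla w.\tag{2}$$
The constants $c$ and $C$, and those hidden in $\simeq$, depend only on $d$, the shape of $\Omega$ and the regularity of the mesh.

From now on we dilate the domain so that the least distance between nodes is $2\sqrt d$. This multiplies $|\cdot|_1^2$ by a constant, and we multiply $F$ by the same constant. The elements then have diameter $\simeq1$, the domain has diameter $n\simeq h^{-1}$, and $N\simeq n^d$. Every continuous piecewise linear $v$ satisfies
$$|v|_1^2\simeq\sum_{\text{edges }xy}(v(x)-v(y))^2.\tag{3}$$
Let $L$ be the least integer with $2^L\ge n^2$, so that $L\simeq|\log h|$.

### 2.2 Ray methods

A *ray method* consists of finitely many nonnegative functions $\phi_i\in S_h$ and weights $\omega_i>0$, which depend on neither the load nor the iterate, together with any rule for choosing numbers $\rho_i(u)\ge0$ with $\sum_i\rho_i(u)\phi_i\le u-\psi$. One step takes $u\in K$ to
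$$w=u+\sum_ie_i\phi_i\in K,\qquad e_i=\max\{-\rho_i(u),\,-\omega_i\langle F'(u),\phi_i\rangle\}.\tag{4}$$
We denote by $B$ the least constant such that
$$\Big|\sum_ic_i\phi_i\Big|_1^2\le B\sum_i c_i^2/\omega_i\qquad\text{for all real }c_i.\tag{5}$$

The parallel algorithm of [21], applied to (2) with $m$ half-lines $K_i=\psi_i+[0,\infty)\phi_i$, is a ray method. It has $\omega_i=\alpha/|\phi_i|_1^2$ and $\rho_i(u)\phi_i=\alpha(R_iu-\psi_i)$, where $R_iu\in K_i$ are the components of $u$, and $B\le\alpha m\le1$. General weights correspond to inexact local problems, as in [17].

### 2.3 Random aggregates

Put $\nu=1$ if $d\ge3$ and $\nu=L$ if $d=2$. Let $X=\mathbb R^d\times\{1,\dots,\nu\}$, where each copy of $\mathbb R^d$ carries $1/\nu$ times Lebesgue measure, and let $\|\cdot\|$ be the norm of $L^2(X)$. A cube $Q$ is identified with $Q\times\{1,\dots,\nu\}$. We construct random grids $\mathcal G_l$ of cubes of side $r_l=2^{\lceil l/2\rceil}$, and partitions $\mathcal P_l$ of $X$ into *aggregates* of measure $2^l/\nu$.

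1. $\mathcal G_0$ is the unit grid, uniformly rotated and uniformly shifted. $\mathcal P_0$ consists of the sets $Q\times\{j\}$ with $Q\in\mathcal G_0$.
2. For even $l\ge2$, let $\mathcal G_l=\mathcal G_{l-1}$. For odd $l$, choose $\mathcal G_l$ uniformly among the $2^d$ grids of side $r_l$ that are refined by $\mathcal G_{l-1}$.
3. Within each cube of $\mathcal G_l$, merge the aggregates of $\mathcal P_{l-1}$ in pairs by a uniformly random perfect matching. This gives $\mathcal P_l$.

The number of aggregates to be matched in a cube is the even integer $M_l=\nu r_l^d2^{1-l}\ge2\nu r_l^{d-2}$. Our choice of $\nu$ ensures that
$$\sum_{l=1}^L\frac1{M_l-1}\le C.\tag{6}$$

Let $\mathcal F_l$ be generated by all choices up to $\mathcal P_l$. A random function on $X$ is *adapted to level $l$* if it is $\mathcal F_l$-measurable and constant on each aggregate of $\mathcal P_l$. Given the rotation, each grid is uniformly shifted. So, with $x_Q$ the centre of $Q$,
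$$E\sum_{Q\in\mathcal G_l}|Q|\,g(x_Q)^2=E\int_{\mathbb R^d}g^2\tag{7}$$
whenever the function $g$ depends on the rotation only.

For a function $g$ on $X$, let $I_hg$ be the piecewise linear function with nodal values $\nu^{-1}\sum_jg(x,j)$. For an aggregate $S$ put $\phi_S=I_h1_S$. We say that $S$ *contains* the node $x$ if $\phi_S(x)>0$. We call $S$ *interior* if it contains a node but no boundary node. The counterpart of $I_H^\ominus$ is
$$m_S(v)=\min\{v(x):\ S\text{ contains the node }x\},\qquad\min\emptyset=\infty.$$

### 2.4 The algorithms

Fix $\tau>0$. Given $u\in K$ and $\mathcal P_l$, let $e_l$ be the function on $X$ whose value on an interior aggregate $S$ is
$$\max\{-m_S(u-\psi),\ -\tau\nu\langle F'(u),\phi_S\rangle\},\tag{8}$$
and which vanishes elsewhere. Since $\sum_S\phi_S=1$, we have $u+I_he_l\in K$.

**Algorithm 1.** Given $u\in K$, set
$$w=u+\frac1{L+1}\sum_{l=0}^LE\,I_he_l.$$

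This is a deterministic ray method. Indeed, only finitely many functions $\phi$ occur as $\phi_S$ with $S$ interior. If $p_\phi$ is the expected number of occurrences of $\phi$, averaged over $l$, then (4) holds with $\omega_\phi=\tau\nu p_\phi$ and $\rho_\phi(u)=p_\phi m_S(u-\psi)$.

To avoid the expectation, take $L$ independent binary trees of depth $L$. Each root carries a sample of $(\mathcal G_0,\mathcal P_0)$. The two children of a vertex carry two independent executions of steps 2 and 3, starting from the data at that vertex. Let $\widehat E$ denote the average of a quantity of level $l$ over the $L2^l$ vertices of depth $l$.

**Algorithm 2.** Given $u\in K$, draw a new forest and set
$$w=u+\frac1{L+1}\sum_{l=0}^L\widehat E\,I_he_l.$$

In both algorithms $w\in K$ by convexity.

## 3 A lower bound for all ray methods

We test a ray method on a finely perforated domain, in the spirit of [8]. Functions vanishing at prescribed nodes also appear in the multigrid analysis of [18]. Here the holes are random. Each $\phi_i$ is effective for essentially one density of holes, while there are $\simeq L$ densities to be served.

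Let $\ell(v)=\sum_{x\in\mathcal N}v(x)$. For $Z\subset\mathcal N$ put
$$\sigma(Z)=\sum_{i:\ \phi_i=0\text{ on }Z}\omega_i\,\ell(\phi_i)^2.$$

**Lemma 1** *For any nonnegative $\phi_i\in S_h$ and weights $\omega_i>0$, there are $Z\subset\mathcal N$ and a nonzero $v\in S_h$ with $v\ge0$ and $v=0$ on $Z$, such that*
$$\sigma(Z)\,|v|_1^2\le CBL^{-1}\ell(v)^2.\tag{9}$$

*Proof.* Put $\Gamma=\log n$ if $d=2$ and $\Gamma=1$ otherwise. The discrete Sobolev inequality [4] reads $v(x)^2\le C\Gamma|v|_1^2$ for $v\in S_h$. For $d\ge3$ it follows from $H_0^1\subset L^{2d/(d-2)}$. By the dual form of (5), $\sum_i\omega_i\phi_i(x)^2\le CB\Gamma$ at each node.

Let $Z_p$ contain each node independently with probability $p$, and let $\phi_i$ be nonzero at $s_i$ nodes. The Cauchy–Schwarz inequality gives
$$p\,E\sigma(Z_p)\le\sum_ips_ie^{-ps_i}\,\omega_i\sum_x\phi_i(x)^2.$$
The sum of $pse^{-ps}$ over all dyadic $p$ is bounded independently of $s$. There are $\simeq L$ dyadic numbers in $[n^{-1},n^{-1/2}]$, so one of them satisfies
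$$E\sigma(Z_p)\le\frac{CB\Gamma N}{pL}.\tag{10}$$

Let $b\in S_h$ interpolate $\operatorname{dist}(x,\partial\Omega)/n$. Then $0\le b\le1$, $\ell(b)\ge cN$ and $|b|_1^2\le CNn^{-2}$. For a node $z$, define a function $\chi_z$ on $\mathcal N$ by
$$\chi_z(x)=1_{x\ne z}\quad(d\ge3),\qquad\chi_z(x)=\min\Big\{1,\frac{8\log(1+|x-z|)}{\log n}\Big\}\quad(d=2).$$
Its edge sum in (3) is at most $C/\Gamma$, and it differs from $1$ at no more than $Cn^{1/4}$ nodes. Let $v\in S_h$ have the nodal values $\min\{b,\min_{z\in Z_p}\chi_z\}$. Then
$$E|v|_1^2\le CN(n^{-2}+p/\Gamma)\le CNp/\Gamma,\qquad E\,\ell(b-v)\le CNn^{-1/4}.\tag{11}$$
By Markov's inequality, for some outcome none of the three quantities in (10) and (11) exceeds four times its bound. For that outcome $\ell(v)\ge cN$, and (9) follows. □

**Theorem 1** *Consider the model problem (2), with any $\psi\in S_h$.*

*(a) For every ray method there is a load $f$ such that the step from $u=\psi$ satisfies*
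$$\frac{F(w)-F(u^*)}{F(u)-F(u^*)}\ge1-\frac CL.$$

*(b) If $B\le1$, there is a load for which the corresponding ratio after $k$ steps from $\psi$ is at least $1-Ck/L$, for all $k$.*

*(c) If a decomposition $K=\sum K_i$, with $K_i\subset V_i$ and $\dim V_i=1$, satisfies conditions (7) and (8) of [21], then $C_1^2C_2\ge cL$.*

*Proof.* A translation reduces the problem to $\psi=0$. Write $Tc=\sum c_i\phi_i$ and $\|c\|_\omega^2=\sum c_i^2/\omega_i$.

We first dispose of the case $B>4$. Let $c\ge0$ maximize $|Tc|_1^2/\|c\|_\omega^2$ among nonnegative vectors, with maximum $B_+$. Splitting a vector into its positive and negative parts shows that $B\le2B_+$, so $B_+>2$. The optimality conditions give $\omega_i\,a(Tc,\phi_i)^+=B_+c_i$. For $f=a(Tc,\cdot)$ and $u=0$ we therefore get $w=B_+Tc$ and
$$F(w)=(B_+^2/2-B_+)|Tc|_1^2>F(0).$$
So (a) holds in this case.

Now let $B\le4$. Take $Z$ and $v$ from Lemma 1, write $\sigma=\sigma(Z)$, and put $f=\ell-t\sum_{z\in Z}\delta_z$ with $t$ large. Minimizing $F$ over the positive multiples of $v$ gives
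$$-F(u^*)\ge\frac{\ell(v)^2}{2|v|_1^2}\ge cL\sigma.\tag{12}$$
The functions $u\in K$ with $u=0$ on $Z$ and $F(u)\le0$ form a bounded set that does not depend on $t$. Let $u$ be in this set, and suppose that $\phi_i$ does not vanish on $Z$. Then $\rho_i(u)=0$, and $\langle F'(u),\phi_i\rangle>0$ if $t$ is large enough. Thus $e_i=0$, and $w$ again vanishes on $Z$. For $u=0$ the other corrections are $e_i=\omega_i\ell(\phi_i)$. Hence $-F(w)\le\ell(w)=\sigma$, and (12) gives (a).

For (b), note that (4) implies $-e_i\langle F'(u),\phi_i\rangle\ge e_i^2/\omega_i$. Since $B\le1$, each step lowers $F$ by at least $\frac12\|e\|_\omega^2$. The iterates $u^k$ therefore stay in the set above, and their corrections $e^j$ satisfy
$$-F(u^k)\le\ell(u^k)\le\sqrt\sigma\sum_{j<k}\|e^j\|_\omega\le\big(-2k\sigma F(u^k)\big)^{1/2}.$$
So $-F(u^k)\le2k\sigma$, and (12) gives (b).

For (c), recall that condition (7) of [21] provides maps $R_i:K\to K_i$ with $\sum R_iu=u$ and $\sum|R_iu-R_iv|_1^2\le C_1^2|u-v|_1^2$. As $K_i-R_i0\subset K$, every $K_i$ that is not a point lies in $R_i0+[0,\infty)\phi_i$ for some $\phi_i\ge0$ with $|\phi_i|_1=1$. Take $\omega_i=1$. Condition (8) of [21] then implies $B\le C_2$. For the function $v$ of Lemma 1, write $R_iv-R_i0=c_i\phi_i$. Since $v=0$ on $Z$, only functions $\phi_i$ that vanish on $Z$ can have $c_i>0$. Consequently
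$$\ell(v)^2\le\sigma(Z)\sum c_i^2\le C_1^2\sigma(Z)|v|_1^2,$$
and (9) gives (c). □

Part (a) also holds for $EF(w)$ if the family $(\phi_i,\omega_i)$ is drawn from finitely many possibilities independently of $f$, as in Algorithm 2. At $u=\psi$, the mean $Ew$ is a step of the ray method with averaged weights, and $F(Ew)\le EF(w)$.

*Remark 1* For $d=3$, no choice of weights or of the $\rho_i$ brings the multigrid nodal functions near this bound; compare [18] for successive methods. Let $R=n^{2/3}$, let $Z$ be a maximal $R$-separated set of nodes, and obtain $v$ from $b$ by setting its values on $Z$ to zero. Then $|v|_1^2\le CNR^{-3}$ and $\ell(v)\ge cN$. A nodal function that vanishes on $Z$ has support of diameter at most $CR$. Hence $\ell(\phi_i)\le C|\lambda(\phi_i)|$, where $\lambda(\phi)=\int\phi\,e^{\mathrm icx_1/R}$ with $c$ small. The dual norm of $\lambda$ is at most $CR\sqrt N$, so $\sigma(Z)\le CBR^2N$. For these functions, Theorem 1 therefore holds with $L$ replaced by $R\simeq h^{-2/3}$.

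## 4 Convergence analysis for the algorithms

The analysis rests on two estimates, whose constants depend only on $d$, $\Omega$ and the regularity of the mesh.

**(A)** If $g$ is adapted to level $l\le L$, then both $|EI_hg|_1^2$ and $E|\widehat EI_hg|_1^2$ are at most $C_A2^{-l}E\|g\|^2$.

**(B)** For every $v\in S_h$ there are functions $c_l$, adapted to level $l$ and vanishing outside the interior aggregates, such that
$$v=\sum_{l=0}^LEI_hc_l,\qquad\sum_{l=0}^L2^{-l}E\|c_l\|^2\le C_B|v|_1^2,$$
$$-12\,m_S(v^-)\le c_l\le12\,m_S(v^+)\quad\text{on each }S\in\mathcal P_l.$$

They are proved in Sects. 5 and 6. Given these estimates, the argument is the usual one for additive methods [17].

**Theorem 2** *Let $F$ satisfy (1), let $0<\tau\le1/(\Lambda C_A)$, and put $\theta=\min\{1/12,\ \kappa\tau/C_B\}$. For every $\psi\in S_h$ and $u\in K$, Algorithm 1 satisfies*
$$F(w)-F(u^*)\le\Big(1-\frac\theta{L+1}\Big)\big(F(u)-F(u^*)\big).$$
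*Algorithm 2 satisfies the same estimate with $EF(w)$ in place of $F(w)$.*

*Proof.* For $g$ constant on the aggregates of $\mathcal P_l$ and vanishing outside the interior ones, put
$$q_l(g)=\langle F'(u),I_hg\rangle+\frac{2^{-l}}{2\tau}\|g\|^2=\sum_S\Big(g_S\langle F'(u),\phi_S\rangle+\frac{g_S^2}{2\tau\nu}\Big).$$
By (8), $e_l$ minimizes $q_l$ subject to $g_S\ge-m_S(u-\psi)$. From (1), the convexity of $|\cdot|_1^2$ and (A), both algorithms satisfy
$$EF(w)-F(u)\le\frac1{L+1}\sum_{l=0}^LEq_l(e_l).$$
Apply (B) to $v=u^*-u$. Since $v^-\le u-\psi$ and $\theta\le1/12$, the function $\theta c_l$ is admissible in this minimization. Hence
$$\sum_lEq_l(e_l)\le\sum_lEq_l(\theta c_l)\le\theta\langle F'(u),v\rangle+\frac{\theta^2C_B}{2\tau}|v|_1^2\le\theta\big(F(u^*)-F(u)\big),$$
where the last step uses $\theta C_B/\tau\le\kappa$ and (1). □

## 5 The energy of averaged corrections

A single function $\phi_S$ is very rough. Estimate (A) says that the roughness disappears on averaging. Throughout, $\eta$ is a smooth radial probability density supported in the unit ball, and $\eta_r=r^{-d}\eta(\cdot/r)$.

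**Lemma 2** *If $g$ is adapted to level $l$ and $0\le k\le l\le L$, then*
$$|EI_hg|_1^2\le C2^{-l}E\|g\|^2,\tag{13}$$
$$\big|E[I_hg\,|\,\mathcal F_k]\big|_1^2\le C(2^k+L2^{k/2})\,2^{-l}E\big[\|g\|^2\,\big|\,\mathcal F_k\big].\tag{14}$$

*Proof.* By (3) and duality, it suffices to test against measures
$$\mu=\sum_{\text{edges }xy}t_{xy}(\delta_x-\delta_y),\qquad\sum t_{xy}^2=1.$$
Let $\mu_l$ equal $\mu(\phi_S)/|S|$ on $S\in\mathcal P_l$, and let $\bar\mu_l$ equal $\mu(Q)/|Q|$ on $Q\in\mathcal G_l$. Then $\mu(I_hg)=\int_X\mu_lg$. By the Cauchy–Schwarz inequality, we need only bound the mean and the conditional mean of $2^l\|\mu_l\|^2$.

Merging two aggregates averages their values, so $\|\mu_k\|\le\|\mu_0\|\le C$. If two distinct entries are drawn from a list with mean $a$ and mean square $b$, the expected square of their average is at most $(a^2+b)/2$. Applying this in every cube at every level gives
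$$2^lE\big[\|\mu_l\|^2\,\big|\,\mathcal F_k\big]\le C2^k+\sum_{j=k+1}^l2^{j-1}E\big[\|\bar\mu_j\|^2\,\big|\,\mathcal F_k\big].\tag{15}$$

Only edges with exactly one end in $Q$ contribute to $\mu(Q)$, and for $Q\in\mathcal G_j$ there are at most $Cr_j^{d-1}$ of them. Hence $\|\bar\mu_j\|^2\le Cr_j^{-1}\sum t_{xy}^2$, where the sum is over the edges cut by $\mathcal G_j$. An edge crosses at most $C$ hyperplanes of $\mathcal G_k$, and each of these belongs to $\mathcal G_j$ with conditional probability $r_k/r_j$. Each term of the sum in (15) is therefore at most $Cr_k$. This proves (14).

For (13) we use the random rotation. Let $\chi$ be the indicator of the centred unit cube. Its Fourier transform satisfies the average decay estimate (see [5])
$$\int_{|\vartheta|=1}|\hat\chi(R\vartheta)|^2\,d\vartheta\le C\min\{1,R^{-d-1}\}.$$
To check this, consider the part of the sphere where $|\vartheta_1|\ge d^{-1/2}$. The first factor of $|\hat\chi|^2$ is $O(R^{-2})$ there, and each of the other $d-1$ factors has integral $O(R^{-1})$ in its own variable. Now (7), Plancherel's theorem and $r_j^2\simeq2^j$ give
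$$\sum_{j\ge1}2^jE\|\bar\mu_j\|^2\le C\int|\hat\mu(\xi)|^2\min\{|\xi|^{-2},|\xi|^{-d-1}\}\,d\xi.\tag{16}$$

We have $\hat\eta\ge\cos1$ on the unit ball. The nodes are separated, so for $R\ge1$
$$\int_{|\xi|\le R}|\hat\mu|^2\le C\|\mu*\eta_{1/R}\|_0^2\le CR^d.$$
Summing over dyadic $R$ bounds the part $|\xi|\ge1$ of (16). For the other part, observe that $\mu*\eta=\operatorname{div}\mathbf q$, where
$$\mathbf q=\sum t_{xy}(y-x)\int_0^1\eta\big(\cdot-y-s(x-y)\big)\,ds.$$
The terms have bounded overlap, so $\int_{|\xi|\le1}|\hat\mu|^2|\xi|^{-2}\le C\|\mathbf q\|_0^2\le C$. Thus (16) is bounded. Taking expectations in (15) with $k=0$ proves (13). □

**Theorem 3** *Estimate (A) holds.*

*Proof.* The first bound is (13). For the second, expand $|\widehat EI_hg|_1^2$ as an average over ordered pairs of vertices of depth $l$. A pair from different trees contributes $|EI_hg|_1^2$ in expectation. The pairs whose last common ancestor has depth $k$ form a fraction at most $2^{-k}/L$ of all pairs. By conditional independence, each of them contributes $E|E[I_hg\,|\,\mathcal F_k]|_1^2$. Lemma 2 gives
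$$E|\widehat EI_hg|_1^2\le C\Big(1+\frac1L\sum_{k=0}^l(1+L2^{-k/2})\Big)2^{-l}E\|g\|^2\le C2^{-l}E\|g\|^2.\qquad\square$$

## 6 A stable decomposition that preserves signs

The direct analogue of the decomposition in [21] would use differences of the minima $m_S(v)$ between levels. Minima are only first-order accurate, so a smooth function would be charged its full energy on every level. We use a product rule instead, and bring in the minima only at the end.

For a Lipschitz function $v$ on $\mathbb R^d$ that vanishes outside $\Omega$, put
$$\mathcal E(v)=|v|_1^2+\sum_{x\in\mathcal N}\int_{|y-x|\le d+1}(v(x)-v(y))^2\,dy.$$
For $v\in S_h$ the gradient is constant on elements of size $\simeq1$, and hence
$$\mathcal E(v^+)+\mathcal E(v^-)\le\mathcal E(v)\le C|v|_1^2.\tag{17}$$
Until the last paragraph of this section, $v$ is a nonnegative Lipschitz function vanishing outside $\Omega$. We set $0/0=0$. For random numbers $\xi_Q$ attached to the cubes, we write
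$$[\xi]^2=\sum_l2^{-l}E\sum_{Q\in\mathcal G_l}|Q|\,\xi_Q^2,$$
where the sum is over the levels $l\le L$ on which they are defined.

### 6.1 Reference values

For $Q\in\mathcal G_l$, let $Q'$ be the cube of $\mathcal G_{l+1}$ containing it. Given $\mathcal F_l$, the vector $x_{Q'}-x_Q$ is uniformly distributed on a symmetric set $Y_l$. This set is either $\{0\}$ or the set of vertices of $Q-x_Q$. Put $v_l=v*\eta_{r_l}$ and
$$\tilde v_l(x)=\operatorname*{avg}_{y\in Y_l}v_{l+1}(x+y),\qquad\gamma_l(x)=\frac{\operatorname*{avg}_{y\in Y_l}\big(v_{l+1}(x+y)-\tilde v_l(x)\big)^2}{\tilde v_l(x)},$$
$$\beta_l(x)=\int|v(x+y)+v(x-y)-2v_l(x)|\,\eta_{r_l}(y)\,dy,\qquad\epsilon_l=|v_l-\tilde v_l|+\gamma_l+\beta_l.$$
For $Q\in\mathcal G_l$, the values of these functions at $x_Q$ are denoted by $v_Q,\tilde v_Q,\gamma_Q,\beta_Q,\epsilon_Q$.

**Lemma 3** *We have $[\epsilon]^2\le C|v|_1^2$.*

*Proof.* By (7), it suffices to bound $\sum2^{-l}\|\epsilon_l\|_0^2$ for a fixed rotation. Consider the functions $v_l-\tilde v_l$, $r_l^2D^2v_{l+1}$ and $v(\cdot+y)+v(\cdot-y)-2v_l$ with $|y|\le r_l$. Each is obtained from $v$ by a Fourier multiplier bounded by $C\min\{1,2^l|\xi|^2\}$. Moreover,
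$$\sum_l2^{-l}\min\{1,2^l|\xi|^2\}^2\le C|\xi|^2.$$
This handles $v_l-\tilde v_l$ and, by Jensen's inequality, $\beta_l$. It remains to show that $\|\gamma_l\|_0\le Cr_l^2\|D^2v_{l+1}\|_0$.

Write $g=v_{l+1}$. Since $g(x+y)\le2^d\tilde v_l(x)$ for $y\in Y_l$, we have
$$\gamma_l(x)\le C\sum_{y,y'\in Y_l}\big(\sqrt{g(x+y)}-\sqrt{g(x+y')}\big)^2.$$
Hence $\|\gamma_l\|_0\le Cr_l^2\|\nabla\sqrt g\|_{L^4}^2$. We finish with the inequality $\|\nabla\sqrt g\|_{L^4}^2\le C\|D^2g\|_0$ of Lions and Villani [12]. For smooth, compactly supported $g\ge0$, it follows from the identity
$$\int\frac{(\partial_ig)^4}{(g+t)^2}=3\int\frac{(\partial_ig)^2}{g+t}\,\partial_i^2g\qquad(t>0)$$
by applying the Cauchy–Schwarz inequality and letting $t\to0$. □

### 6.2 A rule for merging two aggregates

**Lemma 4** *Let $M\ge2$, and let $g_1,\dots,g_M\in[0,1]$ have mean $a$. Put $D=\operatorname{avg}_i(1-g_i)^2$ and*
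$$s=\max_i\operatorname*{avg}_{j\ne i}g_j,\qquad G_{ij}=\min\{1,\ g_ig_j/s\}.$$
*Then*
$$\operatorname*{avg}_{j\ne i}G_{ij}\le g_i,\qquad G_{ij}\ge g_i+g_j-1,\tag{18}$$
*and the average over all pairs $i\ne j$ satisfies*
$$\operatorname{avg}(1-G_{ij})^2\le\Big(2+\frac5{M-1}\Big)D-\frac14(1-a)^2.\tag{19}$$

*Proof.* The case $a=0$ is immediate, so let $a>0$. The first part of (18) follows from the choice of $s$. The second follows from $G_{ij}\ge g_ig_j$, which holds because $s\le1$.

Define $t\ge a$ and $p\in(0,1]$ by $a=pt$ and $\operatorname{avg}g_i^2=pt^2$. The variance $\varsigma^2$ of the $g_i$ and the number $D$ are
$$\varsigma^2=p(1-p)t^2\le D,\qquad D=1-p+p(1-t)^2.$$
Put $\delta^2=\varsigma^2/(M-1)$. The Cauchy–Schwarz inequality, applied to $g_i-a=-\sum_{j\ne i}(g_j-a)$, gives $(g_i-a)^2\le(M-1)\varsigma^2$. Hence $s\le a+\delta\le t+\delta$, and so
$$(1-G_{ij})^2\le\Big(1-\frac{g_ig_j}{t+\delta}\Big)^2.$$
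Over the pairs $i\ne j$, the mean of $g_ig_j$ is $a^2-\delta^2$, and the mean of $g_i^2g_j^2$ is at most $p^2t^4$. With $t'=t^2/(t+\delta)\in[t-\delta,t]$, we obtain
$$\operatorname{avg}(1-G_{ij})^2\le1-p^2+p^2(1-t')^2+2\delta^2/t.$$
Now $(1-t')^2\le\frac32(1-t)^2+3\delta^2$, and
$$2\varsigma^2/t=2p(1-p)t\le(1-p)+\varsigma^2\le2D.$$
Therefore
$$\operatorname{avg}(1-G_{ij})^2\le2D-(1-p)^2-\tfrac12p(1-t)^2+\frac{5D}{M-1}.$$
Finally, $1-a=(1-p)+p(1-t)$ gives $(1-a)^2\le2(1-p)^2+2p(1-t)^2$. This proves (19). □

The factor 2 in (19) is cancelled by the weight $2^{-l}$. The negative term is what allows us to sum over the levels without a loss.

We define functions $U_l$ adapted to level $l$, with $0\le U_l\le v_Q$ on $Q\in\mathcal G_l$. On an aggregate $S\subset Q$ of level $0$, put $U_0=\min\{v_Q,m_S(v)\}$. Given $U_l$ and the next grid, put
$$W_{l+1}=U_l\,\frac{v_{Q'}}{\max\{v_Q,\tilde v_Q\}}\quad\text{on }Q\in\mathcal G_l.\tag{20}$$
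Then $0\le W_{l+1}\le v_{Q'}$. Apply Lemma 4 to the values of $W_{l+1}/v_{Q'}$ on the aggregates $S_i\in\mathcal P_l$ that lie in $Q'$. If $S_i$ is merged with $S_j$, put $U_{l+1}=v_{Q'}G_{ij}$ on their union. By (18) and (20),
$$E[U_{l+1}\,|\,\mathcal F_l]\le E[W_{l+1}\,|\,\mathcal F_l]\le U_l.\tag{21}$$
By induction, $U_l$ and $W_{l+1}$ vanish on every $S\in\mathcal P_l$ with $m_S(v)=0$.

For $Q\in\mathcal G_l$ with $l\ge1$, let $\Delta_Q$ be the mean of $v_Q-W_l$ over $Q$. Let $\pi_Q$ be the fraction of the aggregates $S\in\mathcal P_{l-1}$ in $Q$ for which $8m_S(v)<v_Q$.

**Lemma 5** *We have $[\Delta]^2+[v\pi]^2\le C\mathcal E(v)$, where $(v\pi)_Q=v_Q\pi_Q$.*

*Proof.* Fix $Q\in\mathcal G_l$ and write $\bar v=\max\{v_Q,\tilde v_Q\}$. On $Q$ we have $v_{Q'}-W_{l+1}=(\bar v-U_l)v_{Q'}/\bar v$. Also $E[v_{Q'}^2\,|\,\mathcal F_l]=\tilde v_Q^2+\gamma_Q\tilde v_Q$. Hence
$$E\big[(v_{Q'}-W_{l+1})^2\,\big|\,\mathcal F_l\big]\le(\bar v-U_l)^2+\gamma_Q(\bar v-U_l)\le(v_Q-U_l+\epsilon_Q)^2.\tag{22}$$

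Put $A_l=E\sum_{Q\in\mathcal G_l}\int_Q(v_Q-W_l)^2$. On level $0$, the function $v_Q-U_0$ vanishes unless $Q$ contains a node $x$, and it is then at most $|v_Q-v(x)|$. So (22), the definition of $\mathcal E$ and Lemma 3 give $A_1\le C\mathcal E(v)$.

For $l\ge1$, average the right side of (22) over $Q$ and over the matching in $Q$. By (18), the average of $v_Q-U_l$ is at most $2\Delta_Q$. Using (19) and $4\epsilon_Q\Delta_Q\le\Delta_Q^2/8+32\epsilon_Q^2$, we get
$$A_{l+1}+\frac18E\sum_{Q\in\mathcal G_l}|Q|\Delta_Q^2\le\Big(2+\frac5{M_l-1}\Big)A_l+33\,E\sum_{Q\in\mathcal G_l}|Q|\epsilon_Q^2.$$
Divide by $\prod_{j=1}^l\big(2+5/(M_j-1)\big)$, which is $\simeq2^l$ by (6), and sum over $1\le l\le L$. The terms with $A_l$ telescope, which leaves
$$[\Delta]^2\le C\mathcal E(v).\tag{23}$$

For the second bound we use Maz'ya's truncations [14],
$$v^k=\min\{(v-2^k)^+,2^k\},\quad k\in\mathbb Z,\qquad\sum_k\mathcal E(v^k)\le\mathcal E(v).$$
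Carry out the construction for each $v^k$ with the same partitions, and mark the resulting quantities with the superscript $k$. Given $Q\in\mathcal G_l$ with $v_Q>0$, choose $k$ with $v_Q/8<2^k\le v_Q/4$. The function $W_l^k$ vanishes on the aggregates counted by $\pi_Q$. Thus $\Delta_Q^k\ge v_Q^k\pi_Q$.

The set of $y$ for which both $v(x_Q+y)$ and $v(x_Q-y)$ are below $v_Q/2$ has $\eta_{r_l}$-measure at most $\beta_Q/v_Q$. By symmetry, $v(x_Q+y)\ge v_Q/2$ on a set of measure at least $(1-\beta_Q/v_Q)/2$. On that set $v^k(x_Q+y)=2^k$, so $v_Q^k\ge(v_Q-\beta_Q)/16$. It follows that $v_Q\pi_Q\le\beta_Q+16\Delta_Q^k$. Therefore
$$[v\pi]^2\le2[\epsilon]^2+512\sum_k[\Delta^k]^2\le C\mathcal E(v),$$
by Lemma 3 and by (23) for each $v^k$. □

### 6.3 The decomposition

**Theorem 4** *Estimate (B) holds.*

*Proof.* First let $v\ge0$ be as above. For $t\ge0$ and $0\le m\le\infty$, define a smoothed minimum by
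$$\Psi(t,m)=\frac18\int_8^{16}\min\{t,\lambda m\}\,d\lambda.$$
It is nondecreasing in both variables, and concave and 1-Lipschitz in $t$. It is at most $\min\{t,12m\}$, and it equals $t$ when $t\le8m$. Since $\partial_t^2\Psi\ge-2/t$, the function $\Psi(t,m)+2t\log t$ is convex in $t$.

Put $V_l=\Psi(U_l,m_S(v))$ on $S\in\mathcal P_l$, so that $V_0=U_0$. Set
$$c_l=V_l-E[V_{l+1}\,|\,\mathcal F_l]\quad(l<L),\qquad c_L=V_L.$$
Minima decrease under merging. Hence (21) and Jensen's inequality give $0\le c_l\le V_l\le12m_S(v)$.

We next bound $c_l$ on an aggregate $S\subset Q\in\mathcal G_l$, for $l<L$. Write $m=m_S(v)$ and $\overline W=E[W_{l+1}\,|\,\mathcal F_l]$. By (20),
$$U_l-\overline W\le|v_Q-\tilde v_Q|,\qquad\overline W\le\tilde v_Q.$$
If $\tilde v_Q>0$, then $W_{l+1}=\overline W\xi$, where $\xi=v_{Q'}/\tilde v_Q$ has conditional mean $1$ and conditional variance $\gamma_Q/\tilde v_Q$. The convexity just noted and $\log\xi\le\xi-1$ give
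$$\Psi(\overline W,m)-E[\Psi(W_{l+1},m)\,|\,\mathcal F_l]\le2\overline W\,E[\xi\log\xi\,|\,\mathcal F_l]\le2\gamma_Q.$$
If $\tilde v_Q=0$, the left side vanishes. In both cases
$$V_l-E[\Psi(W_{l+1},m)\,|\,\mathcal F_l]\le2\epsilon_Q.\tag{24}$$

Suppose that $S$ is merged with $S_j$, on which $W_{l+1}$ has the value $w_j$. By (18), $U_{l+1}\ge W_{l+1}-(v_{Q'}-w_j)$ on $S$. If $8m_{S_j}(v)\ge v_{Q'}$, then $\Psi(U_{l+1},m_{S_j}(v))=U_{l+1}$, and hence $V_{l+1}=\Psi(U_{l+1},m)$. In all cases we therefore have on $S$
$$\Psi(W_{l+1},m)-V_{l+1}\le(v_{Q'}-w_j)+v_{Q'}1_{\{8m_{S_j}(v)<v_{Q'}\}}.$$
The partner $S_j$ is uniform among the other aggregates in $Q'$, and $M_{l+1}/(M_{l+1}-1)\le2$. Averaging over the partner and adding (24) gives
$$0\le c_l\le2\epsilon_Q+2E\big[\Delta_{Q'}+v_{Q'}\pi_{Q'}\,\big|\,\mathcal F_l\big].\tag{25}$$
On the last level, (7) and the Poincaré inequality give
$$E\|c_L\|^2\le\|v\|_0^2\le Cn^2|v|_1^2\le C2^L|v|_1^2.$$
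Together with (25), Jensen's inequality and Lemmas 3 and 5, this shows that
$$\sum_{l=0}^L2^{-l}E\|c_l\|^2\le C\mathcal E(v).\tag{26}$$

We make two final changes. On each aggregate of level $0$ that contains a node $x$, add $v(x)-U_0=(v(x)-v_Q)^+$ to $c_0$. Then still $0\le c_0\le v(x)$ there, and (26) remains valid. Next, set $c_l=0$ on the aggregates that contain no node. The bound $c_l\le12m_S(v)$ already forces $c_l=0$ on those that contain a boundary node. By telescoping, $\sum_lE\,c_l(x,j)=v(x)$ for every node $x$ and every $j$.

For a general $v\in S_h$, apply this construction to $v^+$ and $v^-$, subtract the results, and use (17). □

## 7 Implementation issues

Only the cubes that meet a fixed ball of radius $n$ containing $\Omega$ need to be stored. Aggregates from other cubes contain no nodes and enter a matching as empty placeholders. A vertex of depth $l$ thus carries $O(\nu N2^{-l})$ aggregates, and the whole forest carries $O(\nu NL^2)$. Each aggregate above level $0$ is stored as two pointers.

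When two aggregates are merged, the residuals $\langle F'(u),\phi_S\rangle$ are added and the smaller of the two values $m_S(u-\psi)$ is kept. One pass from the roots to the leaves therefore gives all the numbers (8). One pass in the opposite direction sums the weighted corrections. No coarse matrices are formed.

Count arithmetic operations, comparisons, rounding and random draws at unit cost. A step of Algorithm 2 then needs one evaluation of $F'$ and $O(\nu NL^2)$ further operations. This is $O(N\log^2N)$ for $d\ge3$ and $O(N\log^3N)$ for $d=2$. For the model problem with $d\ge3$ and a fixed admissible $\tau$, the expected energy error is thus reduced by a factor $\varepsilon$ in $O(N\log^3N\log(1/\varepsilon))$ operations. We have not optimized the constants or tested the method numerically.

## 8 Conclusion

For the model problem, Theorems 1 and 2 show that the best worst-case reduction factor of a ray method is $1-\Theta(1/|\log h|)$ in every dimension $d\ge2$. Within this class, one logarithm is forced by the constraint, and any further loss is due to the choice of decomposition. The obstruction comes from the signs of the coefficients, since the BPX functions are themselves nonnegative. In this it differs from the nonexistence of nonnegative frames in $L^2$ [20].

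The lower bound does not cover successive methods, accelerated methods, or subspaces that depend on the iterate. Also, estimate (B) decomposes the difference $u^*-u$, which is all that the algorithms need. We do not know whether the Lipschitz condition (7) of [21] can itself be met by one-dimensional subspaces with $C_1^2C_2=O(|\log h|)$.
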